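# Boundedness and Finite Escape in Immersion and Invariance Orbital Stabilization with Closed Virtual Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines when the usual immersion and invariance, or virtual constraint, controller keeps the state bounded. We consider mechanical systems with underactuation one and a closed regular constraint with Lagrangian target dynamics. Boundedness is required from all states with small constraint error, at any speed. With constant gains it holds if and only if the holonomy of every nearby level set of the output vanishes. Otherwise some fast solutions escape in finite time, whatever the gains. If the first variation of the holonomy is not zero, a suitable output always exists with three or more degrees of freedom, and with two it exists exactly when that variation changes sign. The Furuta pendulum and the Pendubot have constraints for which every output fails. For a failing output, boundedness can be restored with transverse acceleration below a continuous nondecreasing bound $\Omega(|\dot q|)\ge1$ if and only if $\int_1^\infty\Omega(s)s^{-3}ds=\infty$. The redesigned feedback also gives boundedness for compact regular constraints with Lagrangian target dynamics in any degree of underactuation.

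## I. Introduction

A common way to make an underactuated machine oscillate is to impose a relation among its configuration variables by feedback. This is the virtual holonomic constraint (VHC) approach [1], [2], and it is also the form usually taken by immersion and invariance (I&I) orbital stabilization of mechanical systems [3]–[5]. The designer makes three choices:

1) a constraint curve, which fixes the target dynamics;
2) an output $z=h(q)$ that vanishes on the curve;
3) a feedback that drives $z$ to zero, usually through $\ddot z=-\gamma_1z-\gamma_2\dot z$.

The first choice is well understood. Necessary and sufficient conditions for Lagrangian target dynamics are given in [6] and interpreted through holonomy in [7]. Less is known about the transient. For instance, the stability notion of [8, Def. 3] concerns only those solutions that exist for all positive times.

Romero and Yi [5] stressed that a decaying error might drive an undamped target system to infinity. They proved that it does not when the inertia matrix depends only on the passive angle $q_u$ and the output is $q_a-\mathcal K(q_u)$, with $q_a$ the actuated coordinate. Other classes are treated in [3], [4]. For general cascades, finite escape caused by a decaying input is classical, and it is commonly excluded by a linear growth assumption [9], [10]. Centrifugal forces generally violate that assumption.

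We ask *for which constraints and outputs the transient is harmless, and how much feedback is needed when it is not*. To our knowledge, only sufficient conditions for particular classes have been available. For closed regular constraints with Lagrangian target dynamics and underactuation one, we obtain the following.

**C1** A necessary and sufficient condition for boundedness under constant gains, together with the asymptotic speed at which escape begins (Proposition 1).

**C2** A characterization of the constraints for which every output works and, under a nondegeneracy condition, of those for which some output works (Proposition 2).

**C3** An explicit smooth feedback that works for every output (Proposition 3), and the exact growth in the velocity that is needed when constant gains fail (Proposition 4). The feedback extends to any degree of underactuation (Corollary 1).

Section II states the problem and Section III solves it. Section IV relates the results to earlier work, Section V treats two benchmarks, and Section VI concludes. One proof is deferred to the Appendix.

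**Notation.** Mappings are $C^\infty$ unless stated otherwise. We write $\mathbb S=\mathbb R/2\pi\mathbb Z$, $\oint$ for the integral over $\theta\in\mathbb S$, and $B_R$ for the closed ball of radius $R$ about the origin. The letter $L$ denotes positive constants that may change from line to line.

## II. Mechanical systems and problem formulation

Consider

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=G(q)\tau, \tag{1}$$

where $q$ lies in a product of $n\ge2$ lines and circles and $\tau\in\mathbb R^{n-1}$. Here $M>0$ is the inertia matrix, $C\dot q$ collects the Coriolis and centrifugal forces, and $V$ is the potential. The matrix $G$ has full rank and a nowhere zero left annihilator $G^\perp$.

**A1.** The constraint $\mathcal C$ is an embedded closed curve $q=\sigma_0(\theta)$, $\theta\in\mathbb S$. It is *regular*, that is, $G^\perp M\sigma_0'\neq0$ on $\mathcal C$.

An *output* is a map $h(q)\in\mathbb R^{n-1}$ of full rank, defined near $\mathcal C$, with $h^{-1}(0)=\mathcal C$. Extend $\theta$ to a neighborhood of $\mathcal C$ and put $z=h(q)$. Then $(\theta,z)$ are coordinates near $\mathcal C$, and we write $q=\sigma(\theta,z)$. Fix any $R>0$ such that, on a neighborhood of $\mathbb S\times B_R$, these coordinates are valid and

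$$\mathfrak s:=G^\perp M\,\partial_\theta\sigma\ne0 .$$

There the matrix $\frac{\partial h}{\partial q}M^{-1}G$ is invertible, so a pre-feedback gives $\ddot z=v$ with a new input $v$.

Define the normalized passive momentum

$$p:=\mathfrak s^{-1}G^\perp M\dot q=\dot\theta+a(\theta,z)^\top\dot z .$$

Since $G^\perp G=0$, its derivative does not contain $\tau$. It is the sum of $\rho:=-G^\perp\nabla V/\mathfrak s$ and a quadratic form in the velocities that does not involve $V$:

$$\dot p=\rho+\beta p^2+p\,\tilde b^\top\dot z+\dot z^\top\tilde c\,\dot z . \tag{2}$$

All coefficients are functions of $(\theta,z)$. Equations of this kind appear in [1], [8]. On the manifold $\mathcal M=\{z=\dot z=0\}$ we obtain the target dynamics

$$\ddot\theta=\rho(\theta,0)+\beta(\theta,0)\dot\theta^2 . \tag{3}$$

The standard controller is

$$v=-\gamma_1z-\gamma_2\dot z,\qquad\gamma_1,\gamma_2>0 . \tag{4}$$

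We let $\alpha>0$ be an exponential decay rate of the resulting linear equation for $z$.

**Problem Formulation.** Determine which outputs and feedbacks have the following property. It is the boundedness and attractivity condition of the I&I method [3], [5], restricted to small errors.

**Y4.** There is $\delta>0$ such that every solution with $|z(0)|+|\dot z(0)|<\delta$ exists on $[0,\infty)$, is bounded, and satisfies $(z,\dot z)\to0$.

The initial velocity $\dot\theta(0)$ is unrestricted, so Y4 covers all orbits of the target dynamics at once.

## III. Main results

We assume throughout that (3) is Lagrangian, which by [6] means the following.

**A2.** The functions

$$m(\theta)=\exp\Big(-2\int_0^\theta\beta(s,0)\,ds\Big),\qquad U(\theta)=-\int_0^\theta\rho(s,0)m(s)\,ds$$

are $2\pi$-periodic.

Then (3) conserves $\mathcal H(\theta,\dot\theta)=\frac12m\dot\theta^2+U$.

Let the system move along any oriented regular closed curve with $V$ removed. After one lap its speed has been multiplied by a factor that depends only on the curve. We call the logarithm of this factor the *holonomy* of the curve. By (2), the level set $h=z$ has holonomy

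$$\Lambda(z)=\oint\beta(\theta,z)\,d\theta .$$

Assumption A2 gives $\Lambda(0)=0$ but does not restrict the other level sets.

### A. Constant gains

The first lemma separates the effect of $\Lambda$ from that of all other terms.

**Lemma 1.** Define

$$\nu(\theta,z)=\int_\theta^{\theta+2\pi}\exp\Big(-\int_\theta^s\beta(u,z)\,du\Big)ds,\qquad w=\frac p\nu,\qquad\kappa=1-e^{-\Lambda}.$$

Then, for every input,

$$\dot\theta=\nu w-a^\top\dot z,\qquad\dot w=\kappa(z)w^2+r+w\,b^\top\dot z+\dot z^\top c\,\dot z, \tag{5}$$

where $r=\rho/\nu$, and $b$ and $c=c^\top$ are functions of $(\theta,z)$ that do not involve $V$. Moreover, $m_0:=m(\theta)\nu(\theta,0)^2$ is constant, and

$$W:=\big(1+w^2+2(U-\min U)/m_0\big)^{1/2}$$

satisfies, for $z\in B_R$,

$$\big|\dot W-\kappa(z)w^3/W\big|\le L\big(|z|+|\dot z|W+|\dot z|^2\big). \tag{6}$$

*Proof.* The function $\nu$ is positive and periodic in $\theta$, and $\partial_\theta\nu=\beta\nu-\kappa$. The coefficient of $p^2$ in $\dot w$ is therefore $\beta/\nu-\partial_\theta\nu/\nu^2=\kappa/\nu^2$. This gives (5).

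Since $\kappa(0)=0$, we have $\partial_\theta\nu=\beta\nu$ at $z=0$, so $m_0$ is constant. Next,

$$W\dot W=\kappa w^3+w\Big(r+\frac{\nu U'}{m_0}\Big)+w^2b^\top\dot z+w\,\dot z^\top c\,\dot z-\frac{U'}{m_0}a^\top\dot z .$$

The term in parentheses vanishes at $z=0$. Dividing by $W\ge\max\{1,|w|\}$ gives (6). ∎

For $V=0$, constant $z$ and $p>0$, the quantity $1/w$ is the duration of the next lap.

A *growth bound* is a continuous nondecreasing function $\Omega:[0,\infty)\to[1,\infty)$. The next lemma applies to arbitrary measurable inputs.

**Lemma 2.** Let $|z_*|<R$ and $\Lambda(z_*)\ne0$, and let $\Omega$ be a growth bound with $\int_1^\infty\Omega(s)s^{-3}ds<\infty$. There are $\epsilon,k,w_*>0$ such that, if

$$|z(0)-z_*|<\epsilon,\qquad|\dot z(0)|\le1,\qquad w_0:=w(0)\operatorname{sgn}\Lambda(z_*)\ge w_*,$$

then no trajectory with $|\ddot z|\le\Omega(|\dot q|)$ exists on all of $[0,1/(kw_0)]$. Under a smooth feedback obeying this bound, $|\dot q|$ becomes infinite within that time.

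*Proof.* Replacing $w$ by $-w$ reverses the signs of $\kappa$, $r$ and $c$ in the equation for $\dot w$. We may thus suppose $\kappa(z_*)>0$. Choose $k$ and $\epsilon<(R-|z_*|)/2$ so that $\kappa\ge2k$ for $|z-z_*|\le2\epsilon$. For small $\epsilon_1$ and large $w_1$, (5) gives

$$\dot w\ge kw^2\quad\text{and}\quad|\dot q|\le Lw$$

on the set $D=\{|z-z_*|\le2\epsilon,\ w\ge w_1,\ |\dot z|\le\epsilon_1w\}$.

Put $J=\int_{w_0}^\infty\Omega(Ls)s^{-3}ds$, which tends to zero as $w_0\to\infty$. While the trajectory is in $D$, we can use $w$ as the independent variable, with $dt\le dw/(kw^2)$. Hence

$$|\dot z|\le1+\frac1k\int_{w_0}^w\frac{\Omega(Ls)}{s^2}\,ds\le\Big(\frac1{w_0}+\frac Jk\Big)w .$$

Integrating the first inequality once more and exchanging the order of integration,

$$|z-z(0)|\le\frac1{kw_0}+\frac J{k^2}.$$

For large $w_0$ these estimates give $|\dot z|<\epsilon_1w$ and $|z-z_*|<2\epsilon$. Since $w$ increases, the trajectory never leaves $D$. Therefore $0<1/w(t)\le1/w_0-kt$ as long as it exists. A maximal closed-loop solution in $D$ can end only if $w\to\infty$. ∎

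**Proposition 1.** Under A1 and A2, the controller (4) satisfies Y4 if and only if $\Lambda$ vanishes on a neighborhood of $z=0$. More precisely:

**(a)** If $\Lambda=0$ on $B_R$, every solution with $\gamma_1|z(0)|^2+|\dot z(0)|^2<\gamma_1R^2$ is bounded, and $\mathcal H$ converges along it.

**(b)** If $|z_*|<R$ and $\Lambda(z_*)\ne0$, every solution with $z(0)$ near $z_*$, $|\dot z(0)|\le1$ and $\Lambda(z_*)\dot\theta(0)$ sufficiently large escapes in finite time.

**(c)** Let $\zeta$ solve $\ddot\zeta=-\gamma_1\zeta-\gamma_2\dot\zeta$, let $\omega\ne0$, and put

$$F(t)=\omega\,\nabla\Lambda(0)^\top\int_0^t\zeta(s)\,ds .$$

Consider the solutions with $z=\epsilon\zeta$ and $w(0)=\omega/\epsilon$, for sufficiently small $\epsilon>0$. They escape in finite time if $\sup_{t\ge0}F>1$. They are bounded if $\sup_{t\ge0}F<1$, and then

$$\lim_{\epsilon\to0}\frac{W(\infty)}{W(0)}=\frac1{1-F(\infty)} .$$

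*Proof.* (a) The function $\gamma_1|z|^2+|\dot z|^2$ does not increase, so $z$ stays in $B_R$. By (6), $|\dot W|\le Le^{-\alpha t}W$. Thus $\ln W$ is bounded and converges. The state is then bounded, and $\mathcal H$ converges because $(z,\dot z)\to0$.

(b) Apply Lemma 2 with $\Omega(s)=L(1+s)$. Together, (a) and (b) give the equivalence.

(c) Put $y=1/(\epsilon W)$, $y_*=(1-F)/|\omega|$ and $Y=1+\sup|y_*|$. Then $y(0)=y_*(0)+O(\epsilon^2)$.

As long as $y\le Y$ we have $W\ge1/(\epsilon Y)$. Hence $w$ keeps its sign and $(w/W)^3=\operatorname{sgn}\omega+O(\epsilon^2)$. Also

$$\kappa(\epsilon\zeta)/\epsilon=\nabla\Lambda(0)^\top\zeta+O(\epsilon e^{-\alpha t}).$$

Dividing (6) by $\epsilon W^2$ now gives $\dot y=\dot y_*+O(\epsilon e^{-\alpha t})$. For small $\epsilon$, the function $y$ therefore never reaches $Y$, and $y=y_*+O(\epsilon)$ uniformly on the interval of existence.

If $\sup F>1$, then $y_*$ becomes negative. Since $y>0$, the solution must escape before that time. If $\sup F<1$, then $y$ stays away from zero. It converges because $\dot y$ is integrable, and the stated limit follows. ∎

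The criterion does not involve the gains. We call an output *tame* if $\Lambda$ vanishes near zero.

### B. The choice of output

Many outputs describe the same constraint, so one may try to replace a given output by a tame one. The relevant quantity is

$$E(\theta):=\frac{\nabla\Lambda(0)}{\nu(\theta,0)}-\partial_\theta b(\theta,0)\in\mathbb R^{n-1}, \tag{7}$$

computed from any one output. The proof below shows that $E$ is the first variation of the holonomy at $\mathcal C$.

**Proposition 2.** Assume A1 and A2.

**(a)** Let $n=2$ and $E\not\equiv0$. A tame output exists if and only if $E$ takes both signs.

**(b)** Let $n\ge3$ and $E\not\equiv0$. Then a tame output exists.

**(c)** Every output is tame if and only if, near $\mathcal C$, there is a nowhere zero vector field $X$ with $X^\top G=0$ whose flow preserves the kinetic energy.

*Proof.* Consider a curve $z=\eta(\theta)$, with $\eta$ periodic and $C^1$-small. Along it $\dot z=\eta'\dot\theta$ and $\nu w=(1+a^\top\eta')\dot\theta$, so it is regular. Its holonomy is the change of $\ln w$ over one lap when $r=0$. By (5), this equals

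$$\mathcal I(\eta)=\oint\Big[\frac\kappa\nu(1+a^\top\eta')+b^\top\eta'+\frac{\nu\,\eta'^\top c\,\eta'}{1+a^\top\eta'}\Big]d\theta, \tag{8}$$

with coefficients evaluated at $(\theta,\eta(\theta))$. We have $\kappa(0)=0$ and $\nabla\kappa(0)=\nabla\Lambda(0)$. An integration by parts then shows that the derivative of $\mathcal I$ at zero is $\eta\mapsto\oint E^\top\eta$.

Near $\mathcal C$, the level sets $\tilde h=y$ of another output are graphs $z=\eta_y(\theta)$. They depend smoothly on $y$, with $\eta_0=0$, and

$$N(\theta):=\partial_y\eta_y(\theta)\big|_{y=0}$$

is invertible for all $\theta$. Conversely, every such family defines an output, by the inverse function theorem. The new holonomy function is $\tilde\Lambda(y)=\mathcal I(\eta_y)$. Tameness therefore requires

$$\oint E^\top N\,d\theta=0 . \tag{9}$$

Now let $E\not\equiv0$, and let $N$ be any periodic, pointwise invertible solution of (9). At the origin, the function $(y,u)\mapsto\mathcal I(Ny+uE)$ has zero derivative in $y$ and derivative $\oint|E|^2>0$ in the scalar $u$. The implicit function theorem gives a smooth $u(y)=O(|y|^2)$ on which it vanishes. The family $\eta_y=Ny+u(y)E$ defines a tame output. It remains to decide when (9) can be solved.

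(a) Here $N$ is a scalar function of constant sign. If $E$ does not change sign, (9) is impossible. If it does, there are positive functions $N_\pm$ with $\pm\oint EN_\pm>0$, and a convex combination of them solves (9).

(b) Write $E=\operatorname{col}(E_1,\bar E)$, where $E_1\not\equiv0$ after reordering. For $s\in\mathbb R$ and $f:\mathbb S\to\mathbb R^{n-2}$, take

$$N=\begin{bmatrix}1+s|f|^2&f^\top\\ sf&I_{n-2}\end{bmatrix},\qquad\det N=1 .$$

Then (9) reads

$$\oint(E_1f+\bar E)=0,\qquad\oint E_1+s\oint\big(E_1|f|^2+\bar E^\top f\big)=0 .$$

The first equation is solved by $f_0=-E_1\oint\bar E\big/\oint E_1^2$. Choose $f_1\not\equiv0$ with $\oint E_1f_1=0$, supported in an interval where $E_1\ne0$. Then $f=f_0+jf_1$ also solves the first equation.

In the second equation, the coefficient of $s$ is a quadratic polynomial in $j$ with leading coefficient $\oint E_1|f_1|^2\ne0$. Choose $j$ so that this polynomial is not zero, and solve for $s$.

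Part (c) is proved in the Appendix. ∎

**Remark 1.** When $E\not\equiv0$, tameness is fragile. If $h$ is tame, then $\oint E=0$. With $E_1\not\equiv0$ a component of $E$, the output $h/(1+\epsilon E_1(\theta))$ violates (9) for every small $\epsilon\ne0$.

### C. Energy-dependent gains

We now keep the output and change the feedback. Define

$$S:=\big(1+2\mathcal H(\theta,p)-2\min U\big)^{1/2}.$$

The energy is evaluated at $p$ rather than $\dot\theta$. By (2), $\dot S$ is then a function of the state alone, and a static feedback can use it.

**Proposition 3.** Assume A1 and A2, and let $h$ be any output. Let $\lambda:[1,\infty)\to\mathbb R$ satisfy

$$1\le\lambda(s)\le s,\qquad\int_1^\infty\frac{\lambda(s)}{s^2}\,ds=\infty, \tag{10}$$

for example $\lambda(s)=s$. With $\lambda=\lambda(S)$, $\dot\lambda=\lambda'(S)\dot S$ and $\gamma_1,\gamma_2>0$, apply

$$v=-\gamma_1\lambda^2z-\Big(\gamma_2\lambda-\frac{\dot\lambda}\lambda\Big)\dot z . \tag{11}$$

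Then every solution starting in

$$\gamma_1|z|^2+|\dot z|^2/\lambda^2<\gamma_1R^2 \tag{12}$$

is bounded, $(z,\dot z)$ tends to zero exponentially, and $\mathcal H$ converges. In particular, Y4 holds. If $R$ can be taken arbitrarily large, the result is global.

*Proof.* Put $\phi=\operatorname{col}(z,\dot z/\lambda)$. Substitution of (11) gives

$$\dot\phi_1=\lambda\phi_2,\qquad\dot\phi_2=\lambda(-\gamma_1\phi_1-\gamma_2\phi_2).$$

This is the error system of (4) in the time $T=\int_0^t\lambda\,dt\ge t$. The set (12) is therefore invariant, and

$$|\phi(t)|\le L|\phi(0)|e^{-\alpha T} \tag{13}$$

on the interval of existence.

The function $S\dot S=\frac d{dt}\mathcal H(\theta,p)$ is a polynomial of degree at most three in $(p,\dot z)$, with coefficients smooth in $(\theta,z)$. It vanishes on $\mathcal M$. Hence

$$|S\dot S|\le L\big(|z|S^3+|\dot z|(S+|\dot z|)^2\big).$$

On (12) the vector $\phi$ is bounded and $|\dot z|\le|\phi|S$. Thus

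$$|\dot S|\le L|\phi|S^2 . \tag{14}$$

Let $\Phi(S)=\int_1^S\lambda(s)s^{-2}ds$. By (13) and (14),

$$\int\Big|\frac d{dt}\Phi(S)\Big|\,dt\le L\int|\phi|\,dT\le L|\phi(0)|, \tag{15}$$

where the integrals extend over the interval of existence. By (10), $\Phi$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. So $S$ is bounded, and with it $p$, $\lambda$ and $\dot z$. The solution thus exists for all time. Exponential convergence follows from (13), and convergence of the energy from (15). ∎

**Corollary 1.** Let (1) have $n-d$ independent inputs, with $1\le d<n$. Let $\mathcal C=h^{-1}(0)$ be compact, where $h$ takes values in $\mathbb R^{n-d}$ and $\frac{\partial h}{\partial q}M^{-1}G$ is invertible on $\mathcal C$. Suppose that the constrained dynamics conserve $\mathcal H=\frac12\langle\dot\theta,\dot\theta\rangle_\theta+U(\theta)$ for some Riemannian metric on $\mathcal C$. Then the conclusions of Proposition 3 hold, with $p$ defined as below.

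*Proof.* A tubular projection $\theta$ and the output give a parametrization $q=\sigma(\theta,z)$ on $\mathcal C\times B_R$. Take $R$ so that $\frac{\partial h}{\partial q}M^{-1}G$ is invertible there. Define $p\in T_\theta\mathcal C$ by

$$\dot q-\partial_\theta\sigma\,p\in\operatorname{im}M^{-1}G .$$

The map $\dot q\mapsto(p,\dot z)$ is a linear isomorphism, and $p=\dot\theta$ when $\dot z=0$. Adding a vector of $\operatorname{im}M^{-1}G$ to $\dot q$ does not change $p$. Hence $\frac d{dt}\mathcal H(\theta,p)$ does not contain $\tau$. It is a polynomial of degree at most three in $(p,\dot z)$, and it vanishes when $z=\dot z=0$. The preceding proof used only these facts and compactness. ∎

The family (11) has the least possible growth, in the following sense.

**Proposition 4.** Assume A1 and A2. Let $h$ be an output that is not tame, and let $\Omega$ be a growth bound. There is a smooth feedback satisfying Y4, with $|\ddot z|\le\Omega(|\dot q|)$ along the solutions in Y4, if and only if

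$$\int_1^\infty\frac{\Omega(s)}{s^3}\,ds=\infty . \tag{16}$$

If (16) fails, there are states with arbitrarily small $(z,\dot z)$ from which no input obeying the bound produces a solution defined for all time.

*Proof.* Since $h$ is not tame, $\Lambda(z_*)\ne0$ for some arbitrarily small $z_*$. Lemma 2 gives the last claim, and hence necessity.

Assume (16). Choose $L_0$ with $S\le L_0(1+|\dot q|)$ for $z\in B_R$, and put

$$\Omega_1(s)=\Omega\big(\max\{0,s/L_0-1\}\big),\qquad\ell(s)=\min\{1,\Omega_1(s)/s^2\}.$$

Then $\Omega_1(S)\le\Omega(|\dot q|)$, and $\Omega_1$ also satisfies (16).

We claim that $\int_1^\infty\ell(s)s^{-1}ds=\infty$. This is clear if $\Omega_1(s)<s^2$ for all large $s$. Otherwise there are $s_j\to\infty$ with $\Omega_1(s_j)\ge s_j^2$. Monotonicity gives $\ell(s)\ge s_j^2/s^2$ for $s\ge s_j$. Each tail $\int_{s_j}^\infty\ell(s)s^{-1}ds$ is then at least $1/2$, which proves the claim.

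Choose a smooth $\lambda$ with $\lambda(1)=1$ and $\ell/2\le\lambda'\le\ell$. Then $1\le\lambda(s)\le s$ and

$$\int_1^\infty\frac{\lambda(s)}{s^2}\,ds=1+\int_1^\infty\frac{\lambda'(s)}s\,ds=\infty .$$

So Proposition 3 applies. Furthermore, $\lambda'(s)s^2\le\Omega_1(s)$ and

$$\lambda(s)\le1+\int_1^\infty\min\{1,\Omega_1(s)/u^2\}\,du=2\sqrt{\Omega_1(s)} .$$

From (11), (13) and (14) we conclude that

$$|v|\le L|\phi|\big(\lambda^2+\lambda'(S)S^2\big)\le L|\phi(0)|\,\Omega(|\dot q|).$$

Taking $\delta$ small makes $L|\phi(0)|\le1$. ∎

For example, a transverse acceleration of order $|\dot q|^2/\ln|\dot q|$ suffices, whereas one of order $|\dot q|^2/(\ln|\dot q|)^{1+\epsilon}$ does not, for any $\epsilon>0$.

**Remark 2.** In Propositions 1(a) and 3, the limit set of a solution is a connected invariant subset of one energy level in $\mathcal M$. If that level is not a critical value of $U$, it consists of finitely many nontrivial periodic orbits. The solution then approaches exactly one of them.

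## IV. Discussions

**D1)** In [5], $G$ is constant, $M=M(q_u)$ and $h=q_a-\mathcal K(q_u)$. With $\theta=q_u$, neither $\beta$ nor $\mathfrak s$ depends on $z$. Under A2 we get $\Lambda\equiv\Lambda(0)=0$, and $R$ is arbitrary. Proposition 1(a) thus recovers the boundedness result of [5] for closed constraints, by the same kind of energy estimate. It also shows that compactness of the passive coordinate is not enough. The result relies on the level sets of this particular output being translates of each other along a symmetry of the kinetic energy.

**D2)** The danger of a decaying error is illustrated in [5, Example 1] by a planar Hamiltonian system with $H=\frac12\ln(1+\xi_1^2)+\frac12\xi_2^2$ and an additive, exponentially decaying term $\epsilon_t$. The solutions of that example are in fact bounded, since $|\dot H|\le(\frac12+\sqrt{2H})|\epsilon_t|$ and $H$ is proper. Their excursions, of size about $e^H$, can look unbounded in a simulation. Proposition 1(b) confirms the warning of [5] through a different mechanism, the term $\kappa(z)w^2$.

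**D3)** Larger constant gains postpone the escape but do not remove it. If $\dot\zeta(0)=0$, replacing $(\gamma_1,\gamma_2)$ by $(k^2\gamma_1,k\gamma_2)$ divides $\sup F$ by $k$. Below the threshold, the factor $1/(1-F(\infty))$ can still move the solution to a distant orbit. In contrast, (15) with $\lambda(s)=s$ gives

$$\big|\ln\big(S(t)/S(0)\big)\big|\le L|\phi(0)|,$$

with $L$ independent of the initial speed.

**D4)** The ingredients of (11) have precedents. State-dependent time scaling is used in [11], and gains adapted to growth rates in [12]. Virtual nonholonomic constraints [13] exploit the fact that the derivative of the passive momentum does not contain the input. The function $\Phi$ is the classical Osgood–Wintner device for excluding escape [14]. Completeness of the closed loop is also proved in [15], for fully actuated systems stabilized to the graph of a vector field on a compact manifold. Here the invariant manifold is not compact, and $\dot p$ cannot be assigned by the input.

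## V. Illustrative examples

We use the two models of [5], with the joint variables regarded as angles. In each case $\rho(\cdot,0)$ and $\beta(\cdot,0)$ are odd and periodic. Then $m$ is even and periodic and $\rho(\cdot,0)m$ is odd, so A2 holds, as observed in [2].

### A. Furuta pendulum

With $q_u$ measured from the upright position, the passive equation is

$$\ddot q_u+a_1\cos q_u\,\ddot q_a-\sin q_u\cos q_u\,\dot q_a^2-g_0\sin q_u=0,\qquad a_1,g_0>0 .$$

Consider the constraint $q_u=\epsilon\sin q_a$, which keeps the pendulum nearly upright while the arm swings or rotates. It is regular for small $\epsilon$. Take $\theta=q_a$ and $z=q_u-\epsilon\sin q_a$.

For $\epsilon=0$ we have $\beta=\sin z/a_1$ and $\nu(\theta,0)=2\pi$, and $b$ does not depend on $\theta$. Hence $E\equiv1/a_1$. By continuity, $E>0$ for all small $\epsilon$. Propositions 1 and 2(a) show that (4) has solutions escaping in finite time *for every output and every pair of gains*.

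### B. Pendubot system

After normalization, the passive equation is

$$\mu\ddot q_u+(\mu+\cos q_u)\ddot q_a+\sin q_u\,\dot q_a^2+g_0\sin(q_a+q_u)=0 . \tag{17}$$

The parameters of [5] give $\mu=1.5$ and $0<g_0<50\ \mathrm s^{-2}$.

*The constraint $q_a=q_u$.* This is the constraint used in [5], and the output $q_a-q_u$ is tame by D1. Consider instead

$$y=\frac{q_a-q_u}{2+\cos q_u},$$

which defines the same manifold and the same target dynamics. With $\theta=q_u$, its level sets are $q_a=\mathcal K(\theta)=\theta+y(2+\cos\theta)$. On them,

$$\mathfrak s=\mu+(\mu+\cos\theta)\mathcal K',\qquad\beta=-\frac{\mathfrak s'+\sin\theta\,\mathcal K'(\mathcal K'+1)}{\mathfrak s}.$$

Since $\oint\mathfrak s'/\mathfrak s=0$, differentiation in $y$ gives

$$\Lambda'(0)=\oint\frac{\sin^2\theta\,(4\mu+\cos\theta)}{(2\mu+\cos\theta)^2}\,d\theta>0 .$$

Rescaling the output has thus turned a bounded closed loop into one with finite escape.

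*The constraint $q_u=0$.* Now the links are aligned. With $\theta=q_a$ and $z=q_u$, the target is the pendulum $(\mu+1)\ddot\theta+g_0\sin\theta=0$. As in the Furuta example, we find

$$\beta=-\frac{\sin z}{\mu+\cos z},\qquad E\equiv-\frac1{\mu+1}.$$

No output is tame.

The speeds involved are moderate. Take the gains $(\gamma_1,\gamma_2)=(10,5)$ used in [5], and let $q_u(0)=-1$, $\dot q_u(0)=0$ and $\dot q_a(0)=20$ rad/s. Then

$$\dot z=\frac{10}{\sqrt{3.75}}\,e^{-2.5t}\sin\big(\sqrt{3.75}\,t\big).$$

For $0\le t\le0.2$ this gives $0\le\dot z\le10t$, so $-1\le z\le-0.8$ and $\ddot z\le10$. By (17), as long as $\dot\theta\ge20$,

$$\ddot\theta\ge\frac{0.717\,\dot\theta^2-65}{2.2}\ge\frac{\dot\theta^2}4 .$$

The solution escapes within $0.2$ s. The controller has no singularity, since $\mu+\cos z>0$.

For the redesign (11) we take $\lambda(s)=s$ and

$$p=\dot q_a+\frac{\mu\,\dot q_u}{\mu+\cos q_u},\qquad S^2=1+p^2+\frac{2g_0}{\mu+1}(1-\cos q_a).$$

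If $q_u$ is measured as a real variable, $R$ is arbitrary. By Proposition 3, every solution is then bounded and converges to $\mathcal M$.

## VI. Conclusions and future work

For a closed regular constraint with Lagrangian target dynamics and underactuation one, boundedness under constant gains is decided by the holonomy of the neighboring level sets of the output. With two degrees of freedom, it may be impossible to remove this holonomy by changing the output. Energy-dependent gains always restore boundedness, and (16) is the exact growth they require.

Three cases remain open. We have not decided whether a tame output exists when $E\equiv0$ and the symmetry of Proposition 2(c) is absent. For underactuation greater than one, we have a design but no criterion for constant gains. Finally, the results do not cover noncompact constraints, such as the one used for the Furuta pendulum in [5].

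## Appendix: Proof of Proposition 2(c)

We use Noether's identity. For any vector field $X$, along (1),

$$\frac d{dt}\big(X^\top M\dot q\big)=\tfrac12(\mathcal L_XM)(\dot q,\dot q)+X^\top(G\tau-\nabla V), \tag{18}$$

where $\mathcal L_XM$ is the Lie derivative of the kinetic metric.

Suppose that $X$ is as in the statement. With $V$ removed, $X^\top M\dot q$ is conserved for every input. Since $X^\top$ is a nonzero multiple of $G^\perp$, on a regular closed curve this momentum equals $\dot\theta$ times a nonvanishing periodic function. The speed therefore returns to its initial value after each lap, and every output is tame.

Conversely, suppose that every output is tame. In particular, $\kappa=0$ near zero. We claim that there is $R_1>0$ with the following property: for each $0<|z_*|<R_1$ and each periodic $\xi$,

$$\mathcal I(z_*+\epsilon\xi)=0\quad\text{for all sufficiently small }\epsilon. \tag{19}$$

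If not, there are points $z_j$ with $0<|z_{j+1}|<|z_j|/4$, and functions $\xi_j$, such that $\mathcal I(z_j+\epsilon\xi_j)\ne0$ for some arbitrarily small $\epsilon$. Take bump functions $\chi_j$ with $\chi_j(z_j)=1$, supported in the disjoint balls $|y-z_j|<|z_j|/2$. Choose such values $\epsilon_j$ so small that $\epsilon_j\chi_j(y)\xi_j(\theta)$ has $C^j$ norm at most $2^{-j}$. Then

$$\eta_y=y+\sum_j\epsilon_j\chi_j(y)\xi_j$$

is a smooth family with $\eta_0=0$ and $N=I$. It defines an output whose level sets $y=z_j$ have nonzero holonomy. This contradiction proves (19).

Shrink $R_1$ so that $\kappa=0$ on $B_{R_1}$, and expand (19) using (8). The term of order $\epsilon$ gives $\oint b(\theta,z_*)^\top\xi'=0$ for all $\xi$, so $b$ does not depend on $\theta$. The term of order $\epsilon^2$ gives

$$\oint\big[\xi'^\top(\partial_zb)\,\xi+\nu\,\xi'^\top c\,\xi'\big]d\theta=0 .$$

Take $\xi=j^{-1}\psi(\theta)\sin j\theta$ and let $j\to\infty$. We get $\oint\nu\,\psi^\top c\,\psi=0$ for every periodic $\psi$, so $c=0$. The choice $\xi=e_i\cos\theta+e_l\sin\theta$, with $e_i,e_l$ standard basis vectors, then shows that $\partial_zb$ is symmetric.

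By continuity these conclusions also hold at $z_*=0$. Hence $b=\nabla f(z)$ for a function $f$ on $|z|<R_1$, and (5) becomes $\frac d{dt}(e^{-f}w)=e^{-f}r$. Now $e^{-f}w=X^\top M\dot q$ with

$$X^\top=\frac{e^{-f}}{\nu\,\mathfrak s}\,G^\perp .$$

This momentum is conserved when $V$ is removed. By (18), $\mathcal L_XM=0$. ∎
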